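# One Tree for Quadratic Costs via Electrical Sweep Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Random tree embeddings reduce problems with linear costs to problems on trees, but they break down when distances are squared. We show that they do exist for the other basic quadratic cost of a network, the electrical energy. For every weighted graph we construct a random tree that never underestimates the energy of any demand vector, and overestimates it by a factor $O(\log^5 n)$ in expectation. For polynomially bounded weights we give a near-linear time construction, and we show that a factor $\Omega(\log n)$ is unavoidable. The existence result extends to $p$-th power flow costs for every $1<p<\infty$. It thus fills the range between Bartal's trees for distances ($p=1$) and Räcke's trees for congestion ($p=\infty$).

## 1 Introduction

Replacing the input by a random tree is one of the most useful reductions in algorithm design. Every $n$-point metric has a random tree that never shrinks a distance and stretches each distance by $O(\log n)$ in expectation [4, 10]. A problem with linear transport costs can therefore be solved on the tree by dynamic programming, together with its side constraints.

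The reduction fails for $k$-means. Cohen-Addad, Lattanzi, Norouzi-Fard, Sohler and Svensson [6] note that a tree can distort squared distances by $\Omega(n)$ in expectation. Their remedy is to take the minimum over three trees. This suffices for fast sampling, but it leaves no single tree on which to optimize. The same obstacle appears in recent work on parallel clustering [7]. This raises the question of whether one tree can represent a quadratic cost on a general network.

Moving an amount $f$ over a distance $\ell$ has linear cost $f\ell$. Squaring the distance gives the cost used in $k$-means, for which the answer is no. Squaring the amount on each edge gives the *electrical energy* $b^\top L^+b$ of a demand vector $b$, where $L$ is the graph Laplacian. The two are closely related: in the continuum, energy is the second-order approximation of squared-distance transport between nearby densities [13].

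Earlier trees do not preserve energy. Spanning trees lose a factor $\Omega(n)$ on the complete graph. Any deterministic tree, such as a support-tree preconditioner [11], loses $\Omega(n)$ on the cycle [14]. Metric trees [4, 10] control the $\ell_1$ norm of a flow, and cut trees [15, 16, 2, 20] control its $\ell_\infty$ norm. Both norms can be polynomially far from the $\ell_2$ norm. For intermediate norms, $O(\log n)$-competitive oblivious routings are known, using a mixture of trees [9] or an electrical network [19]. The guarantee for the mixture concerns loads that are averaged over the trees *before* they are squared, so it does not reduce a problem to one sampled tree.

**Our contribution.** We give what is, to our knowledge, the first tree embedding with polylogarithmic distortion for the energy of all demands. Our results are as follows.

- Every weighted graph $G$ has a random tree $T$, with the vertices of $G$ as leaves, whose energy satisfies
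$$\mathcal E_G(b)\le \mathcal E_T(b)\qquad\text{and}\qquad \mathbf E[\mathcal E_T(b)]\le O(\log^5 n)\,\mathcal E_G(b)$$
for every demand $b$. For $p$-th power costs the factor is $O_p(\log^{2p+1}n)$. Neither bound depends on the weights (Theorem 5.3).
- For $p=2$ and polynomially bounded weights, the tree can be sampled in near-linear time, with the first inequality holding with high probability (Theorem 5.4). This gives polylogarithmic approximations for placement problems with quadratic costs and hard constraints (Corollary 5.5).
- For $p=2$, the square grid requires distortion $\Omega(\log n)$ (Theorem 6.1).

The key step is to cut along a random level set of an electrical potential, and to weight each cut edge by the *current* through it. An edge with a small potential drop receives a small weight, which makes it expensive in the tree. It is also cut with proportionally small probability, and the two effects cancel. The construction has three parts.

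– We analyze this cut, and show that the current also connects the cut edges to both electrodes at low cost.

– We use $O(\log n)$ such cuts to find a balanced separator that a single tree node can represent.

– We recurse, using one more cut to decide which vertices move to the new node.

The outline of the last two parts follows the construction of Räcke, Shah and Täubig for congestion [16]. Level sets of electrical potentials have been used for graph partitioning before, for example in [3].

## 2 Preliminaries

**Basic notation.** Fix $1<p<\infty$ and let $q=p/(p-1)$, so that $(p-1)(q-1)=1$. The main case is $p=q=2$. Hidden constants depend on $p$, and $\widetilde O$ hides powers of $\log n$.

A *network* $G=(V,E,c)$ is a connected simple graph with $n\ge2$ vertices, $m$ edges and conductances $c_e>0$. A *demand* is a vector $b\in\mathbb R^V$ with sum zero. For $\varphi:V\to\mathbb R$ and $e=uv$, let $|\nabla_e\varphi|=|\varphi(u)-\varphi(v)|$. Define
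$$\mathcal E_G(b)=\min_{f\text{ routes }b}\ \sum_e \frac{|f_e|^p}{c_e^{\,p-1}},\qquad D_G(\varphi)=\sum_e c_e|\nabla_e\varphi|^q .$$
For $p=2$ these are $b^\top L^+b$ and $\varphi^\top L\varphi$. The standard duality between flows and potentials states that
$$\mathcal E_G(b)^{1/p}=\max\{\langle b,\varphi\rangle : D_G(\varphi)\le 1\}.\tag{1}$$

**Tree embeddings.** Let $T$ be a tree network whose nodes include $V$. We extend demands by zero to the other nodes. The tree *dominates* $G$ if $\mathcal E_G(b)\le\mathcal E_T(b)$ for all $b$. A random dominating tree has *distortion* $\alpha$ if $\mathbf E[\mathcal E_T(b)]\le\alpha\,\mathcal E_G(b)$ for all $b$.

If $T$ is rooted and $V_e\subseteq V$ is the set of vertices below its edge $e$, then
$$\mathcal E_T(b)=\sum_{e\in E(T)} |b(V_e)|^p/c_e^{\,p-1}.\tag{2}$$

**Linked measures.** A *measure* is a vector $\mu\in\mathbb R_{\ge0}^V$, and $\mu|_X$ is its restriction to $X$. Weights $w$ on a set of edges define the measure $\partial w(v)=\sum_{e\ni v}w_e$. When $\varphi$ is clear from the context, we write
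$$\Phi(\mu,a)=\sum_v\mu(v)\,|\varphi(v)-a|^q\qquad(a\in\mathbb R).$$
For $q=2$ this is the $1$-means cost of the values of $\varphi$ with center $a$.

A measure $\mu$ is *$K$-linked* in $G$ if for every $\varphi$ there is an $a$ with $\Phi(\mu,a)\le K D_G(\varphi)$. Informally, $G$ can then simulate a star whose edges have conductances $\mu$.

We use the following constants:
$$\gamma=6^{q-1}+2,\qquad \kappa=2^{q+1},\qquad \eta=\frac1{2\gamma+2},\qquad \xi=\frac\eta\kappa,\qquad \Lambda=\frac{2\gamma}\xi,$$
$$K_0=2^{2q+1}\Lambda,\qquad K=131K_0,\qquad K_1=K+\gamma(K+1).$$

## 3 Sweep Cuts

Let $\sigma$ and $\tau\neq0$ be measures. Join a new node $s$ to each $v$ with conductance $\sigma(v)$, and a new node $t$ to each $v$ with conductance $\tau(v)$. Hold $s$ at potential $0$ and $t$ at potential $1$. The resulting potential $h:V\to[0,1]$ is the minimizer in
$$\operatorname{cap}(\sigma,\tau)=\min_\varphi\ \big(D_G(\varphi)+\Phi(\sigma,0)+\Phi(\tau,1)\big).$$
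Our basic procedure cuts at a random level of $h$. It needs $h$ only approximately.

> **Algorithm 1: Sweep$(G,\sigma,\tau)$**
> 1. Compute $\tilde h$ with $\|\tilde h-h\|_\infty\le 1/(24m)$.
> 2. Call $\theta\in[1/3,2/3]$ *admissible* if every edge with exactly one endpoint in $\{\tilde h>\theta\}$ has $|\nabla_e\tilde h|\ge1/(6m)$. Draw an admissible $\theta$ uniformly.
> 3. Let $Z=\{\tilde h>\theta\}$ and $Y=V\setminus Z$. Let $\delta$ be the set of edges between them.
> 4. Set $w_e=c_e(|\nabla_e\tilde h|/2)^{q-1}$ for $e\in\delta$.
>
> **Output:** $(Y,Z,\delta,w)$.

One side may be empty. In particular, $\sigma=0$ gives $Z=V$.

In the next lemma, part (c) is the cancellation described in the introduction. Part (d) says that either electrode can serve the cut edges, as well as the mass of the other electrode that lies on its side. The proof is in Appendix A.

**Lemma 3.1.** *The output of Sweep satisfies the following.*

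*(a) $\partial w(V)+\sigma(Z)+\tau(Y)\le\gamma\operatorname{cap}(\sigma,\tau)$.*

*(b) $c_e(12m)^{1-q}\le w_e\le c_e$ for every $e\in\delta$.*

*(c) $\mathbf E\big[\mathbf 1\{e\in\delta\}\,w_e^{1-p}\big]\le12\,c_e^{1-p}$ for every $e\in E$.*

*(d) For every $\varphi$ and $a$,*
$$\Phi(\partial w+\tau|_Y,a)\le\gamma\big(D_G(\varphi)+\Phi(\sigma,a)\big),$$
$$\Phi(\partial w+\sigma|_Z,a)\le\gamma\big(D_G(\varphi)+\Phi(\tau,a)\big).$$

## 4 Separator Algorithm

An edge set $F$ is *balanced* if every component of $G-F$ has at most $n/2$ vertices. We want a balanced $F$ with weights $w$ such that $\partial w$ is linked. Tiny weights would achieve this trivially, so we also require a bound like Lemma 3.1(c).

We start with a dichotomy. Either most of a measure is linked, or two large parts of it are poorly connected. The proofs for this section are in Appendix B.

**Lemma 4.1.** *Let $\mu$ be a measure with $W=\mu(V)>0$. There is a set $U\subseteq V$ for which one of the following holds.*

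- *(Linked) $\mu(V\setminus U)\le\eta W$, and $\mu|_U$ is $K$-linked.*
- *(Sparse) For some $A\subseteq V\setminus U$, we have $\mu(A),\mu(U)\ge\xi W$ and $\operatorname{cap}(\mu|_U,\mu|_A)\le W/\Lambda$.*

The algorithm improves a balanced set repeatedly. In each iteration it makes a sweep cut and discards the part of $F$ on the smaller side.

> **Algorithm 2: Separator$(G)$**
> 1. Let $c^*$ be the largest conductance such that the edges with $c_e\ge c^*$ form a component with more than $n/2$ vertices. Let $F=\{e:c_e\le c^*\}$, with weights $w_e=c_e$.
> 2. Apply Lemma 4.1 to $\mu=\partial w$. Set $(\sigma,\tau)=(\mu|_{V\setminus U},\mu|_U)$ in the linked case, and $(\sigma,\tau)=(\mu|_U,\mu|_A)$ in the sparse case.
> 3. Let $(Y,Z,\delta,w')=\text{Sweep}(G,\sigma,\tau)$. Let $X=Z$ if $|Z|\ge n/2$, and $X=Y$ otherwise.
> 4. Keep in $F$ only the edges with both endpoints in $X$. Add $\delta$ to $F$, with weights $w'$.
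> 5. If the case was linked and $X=Z$, **output** $(F,w)$. Otherwise go to Step 2.

Every iteration except the last reduces the total weight by a constant factor. The choice of $c^*$ keeps this weight in a polynomial range, so there are $O(\log n)$ iterations.

**Lemma 4.2.** *Separator makes $O(\log n)$ iterations and returns a balanced $F$ such that $\partial w$ is $K_1$-linked. For every edge $e$,*
$$\mathbf E\big[\mathbf 1\{e\in F\}\,w_e^{1-p}\big]\le O(\log n)\,c_e^{1-p}.$$

## 5 SweepTree Algorithm

We build the tree in $H=\lceil\log_2n\rceil$ levels. An edge of $G$ receives a weight $w_e$ when it is cut, and keeps that weight afterwards. A *cluster* is a connected component of the uncut edges, with the original conductances. Each vertex has an *anchor* in the tree, and all vertices of a cluster share their anchor.

To process a cluster, we create a tree node for its separator. The edges cut earlier need not be well connected to this separator. We therefore make a sweep cut between the old edges and the separator, and move only the separator's side to the new node. As in [16], the old edges are scaled down by $\Theta(1/H)$ in this step, so that the losses do not compound over the levels.

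> **Algorithm 3: SweepTree$(G)$**
> 1. Let $\varepsilon=1/(2\gamma H)$. Create a root and anchor every vertex at it.
> 2. Repeat $H$ times. For each current cluster $S$ with at least two vertices, with anchor $x$:
>    - Let $\sigma=(\partial w)|_S$, $(F,w^F)=\text{Separator}(S)$ and $\tau=\partial w^F$.
>    - Let $(Y,Z,\delta,w^\delta)=\text{Sweep}(S,\varepsilon\sigma,\tau)$.
>    - Create a child $x'$ of $x$, and anchor $Z$ at $x'$.
>    - Cut the edges in $F\cup\delta$, giving them weights $w^F+w^\delta$.
> 3. Attach each vertex as a leaf to its anchor.
> 4. Give each tree edge conductance $\sum w_e$, summed over the edges $e$ of $G$ whose endpoints it separates.
>
> **Output:** the resulting tree $T_0$.

Cluster sizes halve at each level, so every edge is eventually cut. A tree edge has conductance zero only if one of its sides contains no vertex of $G$, and we discard such parts. The tree has $O(n)$ nodes and depth at most $H+1$.

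The next two lemmas, proved in Appendix C, compare $T_0$ with $G$ in the two directions. The first uses the fact that each edge takes part in $O(\log^2n)$ sweeps. The second uses Lemma 3.1(d) and a potential function.

**Lemma 5.1.** *For every demand $b$, $\ \mathbf E[\mathcal E_{T_0}(b)]\le O(\log^3n)\,\mathcal E_G(b)$.*

**Lemma 5.2.** *Let $\beta=9\cdot2^q\gamma^2(K_1+1)H^2$. For every outcome of the algorithm, every $\varphi:V\to\mathbb R$ has an extension $\hat\varphi$ to $T_0$ with $D_{T_0}(\hat\varphi)\le\beta D_G(\varphi)$.*

Together they give the main result.

**Theorem 5.3.** *For every $1<p<\infty$, every network has a random dominating tree of depth $O(\log n)$ and distortion $O_p(\log^{2p+1}n)$. For electrical energy the distortion is $O(\log^5n)$.*

*Proof.* Let $T$ be $T_0$ with all conductances divided by $\beta$. Suppose that $D_G(\varphi)\le1$. By Lemma 5.2, $D_T(\hat\varphi)\le1$, and $\langle b,\hat\varphi\rangle=\langle b,\varphi\rangle$ for every demand $b$. So $T$ dominates $G$ by (1). Moreover $\mathcal E_T=\beta^{p-1}\mathcal E_{T_0}$ and $\beta=O(\log^2n)$. The distortion bound now follows from Lemma 5.1. ∎

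For $p=2$, a sweep needs one Laplacian solve. In Appendix D we implement Lemma 4.1 with polylogarithmically many solves, which gives the following. We do not claim an efficient construction for $p\ne2$.

**Theorem 5.4.** *Let $p=2$, and let all conductances lie in $[1,n^{O(1)}]$. In expected time $\widetilde O(m)$ one can sample a tree $T$ that dominates $G$ with probability at least $1-n^{-10}$, and satisfies $\mathbf E[\mathcal E_T(b)]\le O(\log^5n)\,\mathcal E_G(b)$ for all $b$.*

As an application, consider the following *placement problem*. Each vertex $v$ has a list of options. An option specifies an integer supply $b_v$, an integer size $k_v\ge0$ and a nonnegative price. The integers are polynomially bounded. We must choose one option per vertex so that $\sum_v b_v=0$ and $\sum_vk_v\le k$. The goal is to minimize $b^\top L^+b$ plus the total price.

One special case is to open $k$ centers, with arbitrary upper and lower bounds on their loads, so that routing the clients to them takes the least energy. Another is to choose the $k$ vertices whose average best predicts the mean of $\varphi$, in the worst case over $\varphi^\top L\varphi\le1$. For this, take $b_v\in\{k,k-n\}$ and use (1).

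**Corollary 5.5.** *For conductances in $[1,n^{O(1)}]$, the placement problem has a randomized polynomial-time $O(\log^5n)$-approximation that violates no constraint.*

*Proof.* By (2), a dynamic program solves the problem exactly on $T$. Its state is the total supply and total size in a subtree. By Markov's inequality, with probability at least $1/2$ the optimal choice for $G$ costs $O(\log^5n)\cdot\mathrm{OPT}$ on $T$. If $T$ dominates $G$, the computed solution costs no more on $G$ than on $T$. Repeat $O(\log n)$ times and keep the solution with the least tree cost. ∎

## 6 Lower Bound

The distortion must grow with $n$, even on demands with one source and one sink. The energy of a unit demand between two vertices is their effective resistance, and in the square grid it is $O(\log n)$ [5]. On the other hand, a dominating tree can be drawn in the plane with small total weighted squared length. Such a drawing forces large resistances at every scale. The proof is in Appendix E.

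**Theorem 6.1.** *Let $p=2$, and let $G$ be the $\sqrt n\times\sqrt n$ grid with unit conductances. In every tree that dominates $G$, the average effective resistance between two grid vertices is $\Omega(\log^2n)$. Hence every random dominating tree has distortion $\Omega(\log n)$.*

## 7 Conclusions

One random tree preserves the electrical energy of a network, and every other $p$-th power flow cost, up to a polylogarithmic factor. Two questions remain. The first is the optimal distortion for $p=2$, which lies between $\log n$ and $\log^5n$. The second is a fast construction for $p\neq2$.

## A Proof Omitted from Section 3

*Proof of Lemma 3.1.* An edge $e$ is cut by an interval of thresholds of length $|\nabla_e\tilde h|$. So the inadmissible thresholds have measure at most $m/(6m)=1/6$, and the admissible ones have measure at least $1/6$. Thus $\Pr[e\in\delta]\le6|\nabla_e\tilde h|$. If $e$ is cut, then $w_e^{p-1}=c_e^{p-1}|\nabla_e\tilde h|/2$. This proves (c). Part (b) follows from $1/(6m)\le|\nabla_e\tilde h|\le2$ for $e\in\delta$.

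For the other parts, consider the network that includes $s$ and $t$. Set $h(s)=\tilde h(s)=0$ and $h(t)=\tilde h(t)=1$. Send a current $j_e=c_e|\nabla_eh|^{q-1}$ along each edge, in the direction in which $h$ increases. The optimality conditions for $h$ say that $j$ is conserved at every vertex of $V$. Since $j$ is acyclic, it decomposes into $s$–$t$ paths $P$ carrying amounts $\lambda_P$. Every such path has $\sum_{e\in P}|\nabla_eh|=1$. Therefore
$$\sum_P\lambda_P=\sum_ej_e|\nabla_eh|=\operatorname{cap}(\sigma,\tau).$$

The edges between $Y\cup\{s\}$ and $Z\cup\{t\}$ are those of $\delta$, the edges $sv$ with $v\in Z$, and the edges $vt$ with $v\in Y$. Across an edge of the first kind, $\tilde h$ increases by at least $1/(6m)$. Across the other two kinds, it increases by at least $1/3$. The increments of $h$ and $\tilde h$ differ by at most $1/(12m)$. So across each of these edges, $h$ increases by at least half as much as $\tilde h$.

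It follows that every path $P$ crosses this cut exactly once, and that on the three kinds of edges
$$j_e\ge w_e,\qquad j_{sv}\ge6^{1-q}\sigma(v),\qquad j_{vt}\ge6^{1-q}\tau(v).\tag{3}$$
The currents across the cut sum to $\operatorname{cap}(\sigma,\tau)$. This gives (a).

For (d), set $\varphi(s)=a$. For each path $P$, choose any vertex $v_P\in V$ on it, and let $P'$ be the part of $P$ from $s$ to $v_P$. Since $\sum_{e\in P'}|\nabla_eh|\le1$, Hölder's inequality gives
$$|\varphi(v_P)-a|^q\le\sum_{e\in P'}\frac{|\nabla_e\varphi|^q}{|\nabla_eh|^{q-1}}.$$
No $P'$ contains an edge at $t$, and the paths through an edge $e$ carry $c_e|\nabla_eh|^{q-1}$ in total. Hence
$$\sum_P\lambda_P|\varphi(v_P)-a|^q\le D_G(\varphi)+\Phi(\sigma,a).\tag{4}$$

Apply (4) to the paths that cross at an edge of $\delta$, once with $v_P$ the endpoint in $Y$ and once with $v_P$ the endpoint in $Z$. By (3), $\Phi(\partial w,a)$ is at most twice the right side of (4). Next apply (4) to the paths that cross at an edge $vt$, with $v_P=v$. This bounds $\Phi(\tau|_Y,a)$ by $6^{q-1}$ times the right side. Adding the two bounds gives the first inequality of (d). The second is symmetric: set $\varphi(t)=a$ and use the part of $P$ from $v_P$ to $t$. ∎

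## B Proofs Omitted from Section 4

### B.1 Peeling

We use Maz'ya's truncation argument [12]. See [17] for a related comparison of spectral gaps and effective conductances in graphs.

Maintain a set $U$, initially $V$. Given a test function $\varphi$, let $a$ be a value of $\varphi$ with $\mu(\varphi>a)\le W/2$ and $\mu(\varphi<a)\le W/2$. For $\psi\in\{(\varphi-a)_+,(a-\varphi)_+\}$ and $i\in\mathbb Z$, define
$$g_i=\min\{1,(2^{-i}\psi-1)_+\},\qquad x_i=\mu\big(U\cap\{\psi>2^i\}\big).$$
The level $(\psi,i)$ is *peelable* if
$$x_{i+1}>x_i/\kappa+\Lambda D_G(g_i).\tag{5}$$
To *peel* it, remove $\{\psi>2^i\}$ from $U$. Each peel removes a vertex, so there are at most $n$ peels. We stop as soon as $\mu(V\setminus U)>\eta W$.

**Lemma B.1.** *If $\varphi$ has no peelable level, then $\Phi(\mu|_U,a)\le K_0D_G(\varphi)$.*

*Proof.* Fix $\psi$. We have $\psi=\sum_i2^ig_i$, and each term is a nondecreasing function of $\psi$. So $\sum_i2^i|\nabla_eg_i|=|\nabla_e\psi|$ on every edge. This implies $\sum_i2^{iq}D_G(g_i)\le D_G(\psi)$.

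Let $\Sigma=\sum_i2^{iq}x_i$, which is finite. Multiply the negation of (5) by $2^{(i+1)q}$ and sum over $i$. This gives $\Sigma\le\Sigma/2+2^q\Lambda D_G(\psi)$. Therefore
$$\sum_{v\in U}\mu(v)\psi(v)^q\le2^q\Sigma\le K_0D_G(\psi).$$
Add this over the two choices of $\psi$. Their values $D_G(\psi)$ sum to at most $D_G(\varphi)$. ∎

**Lemma B.2.** *If a sequence of peels, with arbitrary test functions, stops because $\mu(V\setminus U)>\eta W$, then the sparse case of Lemma 4.1 holds.*

*Proof.* Let $A$ be the union, over all peels, of the sets $U\cap\{\psi>2^{i+1}\}$ just before the peel. These sets are disjoint. Let $\chi$ be the pointwise maximum of the functions $g_i$ of the peels. Then $\chi=1$ on $A$, and $\chi=0$ on the final $U$.

On each edge, $|\nabla_e\chi|$ is at most the largest $|\nabla_eg_i|$. So $D_G(\chi)$ is at most the sum of the values $D_G(g_i)$. Summing (5) over the peels now gives
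$$W\ge\mu(A)\ge\mu(V\setminus U)/\kappa+\Lambda D_G(\chi).$$
Thus $\mu(A)\ge\xi W$ and $\operatorname{cap}(\mu|_U,\mu|_A)\le D_G(\chi)\le W/\Lambda$. The last peel removes mass at most $W/2$, by the choice of $a$. Since $\eta\le1/8$, we get $\mu(U)\ge(1/2-\eta)W\ge\xi W$. ∎

*Proof of Lemma 4.1.* While $\mu|_U$ is not $K$-linked, take a function $\varphi$ that witnesses this. It has a peelable level by Lemma B.1, and we peel that level. If the removed mass ever exceeds $\eta W$, Lemma B.2 applies. Otherwise we end in the linked case. ∎

### B.2 Analysis of Separator

*Proof of Lemma 4.2.* The initial $F$ is balanced by the maximality of $c^*$. After Step 4, each component lies either in $V\setminus X$, which has at most $n/2$ vertices, or in a component of the previous $G-F$. So $F$ stays balanced.

Consider one iteration, with measure $\mu$ of total mass $W$. The new measure satisfies $\mu'\le\mu|_X+\partial w'$. There are three cases.

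*Sparse case.* We have $\mu(Y)\le W-\mu(A)+\tau(Y)$ and $\mu(Z)\le W-\mu(U)+\sigma(Z)$. For either choice of $X$, Lemma 3.1(a) gives
$$\mu'(V)\le W-\xi W+\gamma W/\Lambda=(1-\xi/2)W.$$

*Linked case with $X=Y$.* The function $\varphi\equiv1$ shows that $\operatorname{cap}(\sigma,\tau)\le\sigma(V)\le\eta W$. By Lemma 3.1(a),
$$\mu'(V)\le\sigma(V)+\tau(Y)+\partial w'(V)\le(1+\gamma)\eta W=W/2.$$

*Linked case with $X=Z$.* Here the algorithm stops, and $\mu'\le\tau+\sigma|_Z+\partial w'$. Given $\varphi$, choose $a$ with $\Phi(\tau,a)\le KD_G(\varphi)$. Lemma 3.1(d) gives $\Phi(\mu',a)\le(K+\gamma(K+1))D_G(\varphi)$. So the output is $K_1$-linked.

Initially $W\le2mc^*$. Every balanced set contains an edge with $c_e\ge c^*$, so $W\ge c^*(12m)^{1-q}$ at all times, by Lemma 3.1(b). Hence the number of iterations is at most a deterministic bound $I=O(\log n)$.

The final weight of an edge in $F$ is either $c_e$ or was assigned by one of the sweeps. Apply Lemma 3.1(c) to each sweep, conditioned on the past. This gives $\mathbf E[\mathbf 1\{e\in F\}w_e^{1-p}]\le(1+12I)c_e^{1-p}$. ∎

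## C Proofs Omitted from Section 5

*Proof of Lemma 5.1.* Let $f$ be an optimal flow for $b$ in $G$. Send each $f_e$ along the tree path between the endpoints of $e$. This routes $b$ in $T_0$. If $J$ is the set of graph edges whose paths use a given tree edge, then by Hölder's inequality this tree edge costs at most
$$\frac{\big(\sum_{e\in J}|f_e|\big)^p}{\big(\sum_{e\in J}w_e\big)^{p-1}}\le\sum_{e\in J}\frac{|f_e|^p}{w_e^{\,p-1}}.$$
Each path has at most $2H+2$ edges, so $\mathcal E_{T_0}(b)\le(2H+2)\sum_e|f_e|^pw_e^{1-p}$.

Now $w_e^{1-p}$ is at most the sum, over the levels at whose start $e$ is uncut, of
$$\mathbf 1\{e\in F\}(w^F_e)^{1-p}+\mathbf 1\{e\in\delta\}(w_e^\delta)^{1-p}.$$
By Lemmas 4.2 and 3.1(c), each term has conditional expectation $O(\log n)c_e^{1-p}$. Hence $\mathbf E[w_e^{1-p}]=O(\log^2n)c_e^{1-p}$, and the lemma follows. ∎

*Proof of Lemma 5.2.* Fix $\varphi$, and write $D_S$ for $D_S(\varphi|_S)$. Give the root the value $0$. When a cluster $S$ creates a node $x'$, the measure $\tau$ is $K_1$-linked in $S$. We set $\hat\varphi(x')=a'$, where $a'$ satisfies
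$$\Phi(\tau,a')\le K_1D_S.\tag{6}$$

Using the weights and anchors after level $i$, define
$$R_i=\sum_{v\in V}\partial w(v)\,\big|\varphi(v)-\hat\varphi(\text{anchor of }v)\big|^q.$$
Let $B_i$ be the contribution to $D_{T_0}(\hat\varphi)$ of the tree edges $xx'$ created in the first $i$ levels. Our potential function is $\Psi_i=R_i+2^{1-q}B_i$, with $\Psi_0=0$. The edge at a leaf $v$ has conductance $\partial w(v)$. Therefore
$$D_{T_0}(\hat\varphi)=R_H+B_H\le2^{q-1}\Psi_H.$$

Consider a cluster $S$ processed at level $i$, and let $a=\hat\varphi(x)$ be the value of its old anchor. Define
$$Q_S=\Phi(\sigma|_Z,a),\qquad X_S=\Phi(\tau|_Y+\partial w^\delta,a)+\Phi(\sigma|_Z+\tau+\partial w^\delta,a').$$

*The change in $R$.* Before the step, $S$ contributes $\Phi(\sigma,a)$. After the step its measure is $\sigma+\tau+\partial w^\delta$, with anchor value $a$ on $Y$ and $a'$ on $Z$. So its contribution increases by at most $X_S-Q_S$.

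*The change in $B$.* The leaves below $x'$ in the final tree are exactly $Z$. A graph edge that leaves $Z$ was either cut at an earlier level or belongs to $\delta$. Edges of the first kind have total weight at most $\sigma(Z)$. Edges of the second kind have total weight at most $\tau(Y)+\partial w^\delta(S)$. So the conductance of $xx'$ is at most the mass of $\omega=\sigma|_Z+\tau|_Y+\partial w^\delta$. Its contribution to $B_i$ is at most
$$\omega(S)|a-a'|^q\le2^{q-1}\big(\Phi(\omega,a)+\Phi(\omega,a')\big)\le2^{q-1}(Q_S+X_S).$$
The terms $Q_S$ cancel, and so $S$ increases $\Psi$ by at most $2X_S$.

*A bound on $X_S$.* Apply Lemma 3.1(d) to $\text{Sweep}(S,\varepsilon\sigma,\tau)$ and use (6). This gives
$$\Phi(\tau|_Y+\partial w^\delta,a)\le\gamma D_S+\gamma\varepsilon\,\Phi(\sigma,a),$$
$$\Phi(\sigma|_Z+\partial w^\delta,a')\le\varepsilon^{-1}\Phi(\varepsilon\sigma|_Z+\partial w^\delta,a')\le\varepsilon^{-1}\gamma(K_1+1)D_S.$$
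Add these two bounds and (6). With $C=3\gamma^2(K_1+1)$, we obtain
$$X_S\le\frac{\Phi(\sigma,a)}{2H}+CH\,D_S.$$

The clusters of one level are disjoint. So their terms $\Phi(\sigma,a)$ sum to at most $R_{i-1}\le\Psi_{i-1}$, and their terms $D_S$ sum to at most $D_G(\varphi)$. Hence
$$\Psi_i\le(1+1/H)\Psi_{i-1}+2CH\,D_G(\varphi).$$
Since $(1+1/H)^H\le3$, we get $\Psi_H\le6CH^2D_G(\varphi)$. Thus $D_{T_0}(\hat\varphi)\le\beta D_G(\varphi)$. ∎

## D Near-Linear Time Implementation

We prove Theorem 5.4. Let $p=2$, and count arithmetic operations at unit cost. In this appendix $n$ is the size of the original input, while $G$, $L$ and $m$ refer to the cluster being processed. By Lemma 3.1(b), all nonzero weights and measures in the algorithm lie between $n^{-O(1)}$ and $n^{O(1)}$.

We use two known results.

- A symmetric diagonally dominant system with $O(m)$ nonzero entries can be solved to relative error $\zeta$, in the norm of its matrix, in expected time $\widetilde O(m\log(1/\zeta))$ [18]. Our systems have polynomial condition number, so we can verify the accuracy from the residual and repeat if necessary.
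- For a fixed vector $y$, the average of $O(\log n)$ independent values $\langle y,z\rangle^2$, with $z$ a uniform sign vector, is within a factor $2$ of $\|y\|^2$ with probability $1-n^{-c}$. Here $c$ is any desired constant [1].

In Sweep, the potential solves $(L+\operatorname{diag}(\sigma+\tau))h=\tau$, and the admissible thresholds are found by sorting. So a sweep takes expected time $\widetilde O(m)$. It remains to implement Lemma 4.1.

**Lemma D.1.** *An outcome of Lemma 4.1 can be found in expected time $\widetilde O(m)$. The only assertion that may fail is that $\mu|_U$ is $K$-linked, and it fails with probability at most $n^{-c}$, for any desired constant $c$.*

*Proof.* We peel with random test functions. Progress is measured by the trace of a matrix power, as in filtering algorithms for robust statistics [8].

Let $\nu=\mu|_U$ and $N=\operatorname{diag}(\nu)-\nu\nu^\top/\nu(V)$. Then
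$$\varphi^\top N\varphi=\min_a\Phi(\nu,a)=\frac1{2\nu(V)}\sum_{u,v}\nu(u)\nu(v)(\varphi(u)-\varphi(v))^2.\tag{7}$$
Let $M=L^{+/2}NL^{+/2}$, where $L^{+/2}$ is the square root of $L^+$. The measure $\nu$ is $K$-linked exactly when $\|M\|\le K$. Initially $\|M\|\le n^{O(1)}$. By (7), shrinking $U$ decreases $M$ in the positive semidefinite order.

*One round.* Let $\ell=\lceil\log_2n\rceil$ and $r=2\ell+1$. Write $L=B^\top B$, with $B$ the weighted incidence matrix. Draw $O(\log n)$ independent sign vectors $z_j\in\{\pm1\}^E$, and let
$$\varphi_j=(L^+N)^\ell L^+B^\top z_j,\qquad\text{so that}\qquad\mathbf E[\varphi_j\varphi_j^\top]=L^{+/2}M^{2\ell}L^{+/2}.$$

We compute each $\varphi_j$ with $\ell+1$ solves of relative error $\zeta$. In the norm $D_G^{1/2}$, the map $L^+N$ has norm $\|M\|$, and $L^+B^\top z_j$ has length at most $\sqrt m$. The total error is therefore at most $((1+\zeta)^{\ell+1}-1)\sqrt m\,\|M\|^\ell$. We then round the result to integer multiples of $\zeta$ times its range. The range of any $\varphi$ is at most $\sqrt{nD_G(\varphi)}$. So a suitable $\zeta=n^{-O(1)}$ gives vectors $\tilde\varphi_j$ with
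$$(1+\|M\|)\,D_G(\tilde\varphi_j-\varphi_j)\le\|M\|^{2\ell}\le\operatorname{Tr}M^{2\ell}.\tag{8}$$

For each $j$ in turn, peel levels of $\tilde\varphi_j$ until none is peelable. Because of the rounding there are only $O(\log n)$ distinct levels, and each is peeled at most once. The round thus takes expected time $\widetilde O(m)$. If the removed mass ever exceeds $\eta W$, we return the sparse outcome of Lemma B.2.

*Progress.* Otherwise, let $N'$ and $M'$ be the matrices at the end of the round. Lemma B.1 and monotonicity give $\tilde\varphi_j^\top N'\tilde\varphi_j\le K_0D_G(\tilde\varphi_j)$ for all $j$. Using $(x+y)^2\le2x^2+2y^2$ twice, and then (8),
$$\varphi_j^\top N'\varphi_j\le4K_0D_G(\varphi_j)+(4K_0+2\|M\|)D_G(\tilde\varphi_j-\varphi_j)\le4K_0\big(D_G(\varphi_j)+\operatorname{Tr}M^{2\ell}\big).$$

With high probability, for all pairs $u,v$, the average of $(\varphi_j(u)-\varphi_j(v))^2$ over $j$ is within a factor $2$ of its expectation. Both $D_G$ and the form (7) are nonnegative combinations of such squares. So on this event the average of $D_G(\varphi_j)$ is at most $2\operatorname{Tr}M^{2\ell}$. Likewise the average of $\varphi_j^\top N'\varphi_j$ is at least $\frac12\operatorname{Tr}(M'M^{2\ell})$, simultaneously for every possible $N'$. Hence
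$$\operatorname{Tr}(M'M^{r-1})\le24K_0\operatorname{Tr}M^{r-1}.$$

If $y$ is a unit eigenvector of $M'$ with eigenvalue $\lambda$, Jensen's inequality gives $y^\top M^{r-1}y\ge(y^\top My)^{r-1}\ge\lambda^{r-1}$. Thus $\operatorname{Tr}(M'^r)\le\operatorname{Tr}(M'M^{r-1})$. Write $\|M\|_r=(\operatorname{Tr}M^r)^{1/r}$. By Hölder's inequality, $\operatorname{Tr}M^{r-1}\le n^{1/r}\|M\|_r^{r-1}\le2\|M\|_r^{r-1}$. Combining these bounds,
$$\frac{\|M'\|_r}{48K_0}\le\left(\frac{\|M\|_r}{48K_0}\right)^{1-1/r}.$$

The ratio starts at $n^{O(1)}$, so after $O(\log^2n)$ rounds it is at most $e$. Then $\|M\|\le48eK_0\le K$, and we return the linked outcome. ∎

*Proof of Theorem 5.4.* Each cluster needs $O(\log n)$ calls to Sweep and to Lemma D.1. The clusters of a level are edge-disjoint, and there are $H$ levels. This gives the running time.

The bound on the number of iterations and Lemma 5.1 do not use linkedness, so the bound on $\mathbf E[\mathcal E_T(b)]$ holds unconditionally. By a union bound, all linked outcomes are correct with probability at least $1-n^{-10}$. In that case Lemma 5.2 applies, and $T$ dominates $G$. ∎

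## E Proof Omitted from Section 6

*Proof of Theorem 6.1.* Let $T$ dominate $G$. Given $\varphi$ on $V$, let $\hat\varphi$ be its harmonic extension to $T$. Then $b=L_T\hat\varphi$ is a demand on $V$, and $\mathcal E_T(b)=D_T(\hat\varphi)=\langle b,\varphi\rangle$. By (1) and domination,
$$D_T(\hat\varphi)^2\le\mathcal E_G(b)D_G(\varphi)\le D_T(\hat\varphi)D_G(\varphi).$$
So $D_T(\hat\varphi)\le D_G(\varphi)$. Apply this to the two coordinates of the grid. We obtain a straight-line drawing of $T$ that fixes the grid points, and whose edge lengths $\lambda_e$ satisfy
$$\sum_{e\in E(T)}c_e\lambda_e^2\le2n.$$

Root $T$ so that the number $n_e$ of grid points below each edge $e$ is at most $n/2$. By the Cauchy–Schwarz inequality, the average resistance between two independent uniform grid points is
$$\sum_e\frac{2n_e(n-n_e)}{n^2c_e}\ \ge\ \frac1n\sum_e\frac{n_e}{c_e}\ \ge\ \frac1{2n^2}\Big(\sum_e\lambda_e\sqrt{n_e}\Big)^2 .\tag{9}$$

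There is a constant $C_0$ such that, for $\rho\ge1$, at most $C_0\rho(\ell+\rho)$ grid points lie within distance $\rho$ of a connected drawing of length $\ell$. Indeed, such a drawing is covered by $O(1+\ell/\rho)$ discs of radius $\rho$.

Let $\rho\ge1$ be a power of two with $\rho^2\le n/(4C_0)$. The root and the edges with $n_e>\rho^2$ form a connected subtree. Let $\ell$ be its length in the drawing. One possibility is that $\rho\ell\ge n/(4C_0)$. Otherwise, at least $n/2$ grid points are at distance more than $\rho$ from this subtree. Their tree paths to it use only edges with $n_e\le\rho^2$, and so $\sum_{n_e\le\rho^2}\lambda_en_e\ge n\rho/2$. In both cases,
$$\sum_e\lambda_e\min\{\rho,\ n_e/\rho\}=\Omega(n).$$

Sum this over the $\Omega(\log n)$ values of $\rho$. For each edge, $\sum_\rho\min\{\rho,n_e/\rho\}\le4\sqrt{n_e}$. Hence $\sum_e\lambda_e\sqrt{n_e}=\Omega(n\log n)$, and the average resistance in (9) is $\Omega(\log^2n)$.

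This holds for every dominating tree. So for any random dominating tree, some pair has expected tree resistance $\Omega(\log^2n)$, while its resistance in $G$ is $O(\log n)$. ∎
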